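\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Condition}[Theor]{Condition}
\theoremstyle{definition}
\newtheorem{Def}[Theor]{Definition}
\newtheorem{Example}[Theor]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ZZ}{\mathcal{Z}}
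\newcommand{\Om}{\Omega}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\mult}{mult}

\title{Generic observability and efficient forecasting of periodic Navier--Stokes flows from a single tracer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-12mm}
\begin{abstract}
We consider strong solutions of the periodic Navier--Stokes and Boussinesq equations with analytic forcing, in dimension two or three, when the velocity is never measured. The data are noisy values of one transported scalar, such as a dye or the temperature, in an arbitrarily small open region of space-time. Outside a nowhere dense, Gaussian-null set of initial states, we prove that the scalar determines the whole flow, with Lipschitz stability at later times under an a priori bound. For a passive scalar whose diffusivity differs from the viscosity, this holds for \emph{every} flow and a generic initial scalar. At all these states the Fisher information operator is invertible and the efficient Gaussian for forecasts is a smooth random field. We also construct $\sqrt N$-consistent forecasts that attain the information bound. This requires a known noise density with finite Fisher information, and a known design that starts at a positive time and has, for instance, a continuous density. The main step is an elimination of the velocity by differential algebra.
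\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Flows observed through a tracer}

We consider a velocity $u$, a pressure $p$ and a scalar $c$ on the unit torus $\Om=\mathbb T^d$, governed by
\begin{equation}\label{pde}
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p&=Su+c\,b+f_1,\qquad \nabla\cdot u=0,\\
\partial_tc-\kappa\Delta c+u\cdot(\nabla c+b')&=f_2 .
\end{aligned}
\end{equation}
If $b=0$, then $c$ is a passive tracer in a Navier--Stokes flow. If $b\neq0$, these are the Boussinesq equations and $c$ is the temperature. The matrix $S$ allows for rotation or friction, and $b'$ for a background gradient. The following is assumed throughout.

\begin{Condition}\label{CondPDE}
The dimension is $d\in\{2,3\}$. The coefficients $\nu,\kappa>0$, $S\in\R^{d\times d}$ and $b,b'\in\R^d$ are known constants. The forces $f_1,f_2$ are known, independent of time, real-analytic and of mean zero.
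\end{Condition}

Let $\VV^m$ be the space of states $z=(u,c)\in H^m(\Om,\R^{d+1})$ with mean zero and $\nabla\cdot u=0$. We write $\|\cdot\|_m$ for its norm and $\VV^\infty=\cap_m\VV^m$. Fix $T>0$. Let $\Theta$ be the open set of initial states $\theta\in\VV^2$ that give a strong solution $z_\theta=(u_\theta,c_\theta)\in C([0,T],\VV^2)$, and put
$$
\Theta_R\equiv\Big\{\theta\in\Theta:\sup_{t\le T}\|z_\theta(t)\|_2\le R\Big\}.
$$
When $d=2$ we have $\Theta=\VV^2$, and each bounded set lies in some $\Theta_R$. The data are
\begin{equation}\label{model}
Y_i=c_\theta(X_i)+\ve_i,\qquad i=1,\ldots,N,
\end{equation}
together with the $X_i$, which are i.i.d.\ with law $\lambda$ on $[0,T]\times\Om$. The errors are i.i.d., centred and independent of the design. Their density $q$ satisfies $\sqrt q\in H^1(\R)$, and $\II_\ve=\int (q')^2/q$. For $0<t_1<T$ and an integer $m\ge0$, we wish to estimate the whole state, everywhere and at all later times:
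\begin{equation}\label{forecast}
F(\theta)\equiv z_\theta|_{[t_1,T]\times\Om}\in\B\equiv H^m\big((t_1,T)\times\Om,\R^{d+1}\big).
\end{equation}

The information geometry of such regression models is described in \citet{Konen}. Let $\I_\theta:\VV^2\to L^2_\lambda$ be the derivative of $\theta\mapsto c_\theta$. If it is injective, Theorem~1.4 there makes the information operator $\II_\ve\I_\theta^*\I_\theta$ a homeomorphism from $\HH_\theta$, the completion of $\VV^2$ for the norm $\II_\ve^{1/2}\|\I_\theta[\cdot]\|_{L^2_\lambda}$, onto its dual $\cS_\theta\subset\VV^2$. Theorem~5.2 there bounds the local asymptotic minimax risk from below in terms of the efficient Gaussian
\begin{equation}\label{effG}
Z_\theta\equiv\sum_jg_j\,\dot F_\theta[h_j],
\end{equation}
where $(h_j)$ is an orthonormal basis of $\HH_\theta$ and the $g_j$ are independent standard normal variables. If the series diverges, the quadratic risk at scale $\sqrt N$ is infinite. Injectivity does not exclude this, as the Darcy problem shows \citep{NP,LCH}. For the two-dimensional Navier--Stokes equations, \citet{Konen} and \citet{KN} show that the bound is finite and, for Gaussian noise, attained. They observe the full state on the full cylinder $[0,T]\times\Om$, which gives two-sided Sobolev estimates for $\I_\theta$.

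In model \eqref{model} even identifiability is in question. The tracer equation reveals only the component of $u$ across the level sets of the tracer, so the other $d-1$ components must come from the dynamics. This is an old problem in oceanography \citep{Wunsch}. In meteorology, the assertion that the history of the temperature determines the remaining variables is known as Charney's conjecture \citep{CHJ}. It has been proved for models in which the velocity is an instantaneous function of the temperature \citep{FLT}, and approximately for convection at large Prandtl number \citep{FGMMW}. For the Boussinesq equations, nudging with temperature alone can fail \citep{Altaf}. For passive tracers, \citet{BGK} prove posterior consistency for a steady planar flow from two tracer experiments, and \citet{SRMH} reconstruct planar flows given additional velocity data on a curve. \citet{RYK} recover two- and three-dimensional flows numerically from one dye field in a subregion. We are not aware of an earlier uniqueness theorem or convergence rate in this last situation.

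\subsection{Main contributions}

In Definition~\ref{DefObs} we introduce a set $\Theta_*\subset\Theta$ of \emph{observable} states, which depends on neither the design nor the noise. Our first result is deterministic.

\begin{Theor}\label{Th1}
Assume Condition~\ref{CondPDE}.
\begin{itemize}
\item[(i)] The set $\Theta\setminus\Theta_*$ lies in a relatively closed subset of $\Theta$ that has empty interior and is null for every Gaussian measure on $\VV^2$ with full support.
\item[(ii)] Let $b=0$ and $\kappa\ne\nu$. For every initial velocity $u_0$ whose flow is strong on $[0,T]$, the initial tracers $c_0$ with $(u_0,c_0)\notin\Theta_*$ lie in the zero set of a non-zero continuous polynomial.
\end{itemize}
Now let $\theta\in\Theta_*$, let $0<t_1<T$, and let $\OO\subset(0,t_1)\times\Om$ be any non-empty open set.
\begin{itemize}
\item[(iii)] If $\tilde u,\tilde p$ are smooth on $\OO$ and $(\tilde u,\tilde p,c_\theta)$ solves \eqref{pde} on $\OO$, then $\tilde u=u_\theta$ on $\OO$.
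\item[(iv)] For all $m$ and $R$ there is $A=A(\theta,\OO,t_1,m,R)<\infty$ such that
$$
\|z_{\tilde\theta}-z_\theta\|_{C^m([t_1,T]\times\Om)}\le A\,\|c_{\tilde\theta}-c_\theta\|_{L^2(\OO)},\qquad\forall\ \tilde\theta\in\Theta_R .
$$
Moreover, $\theta$ is the only element of $\Theta$ whose tracer agrees with $c_\theta$ on $\OO$.
\end{itemize}
\end{Theor}

Part (iii) involves no initial or boundary condition for $\tilde u$. For $b\neq0$, parts (i) and (iv) give a generic, finite-time form of Charney's conjecture for the periodic Boussinesq equations, at every Prandtl number. The next result shows that forecasts carry positive information.

\begin{Theor}\label{Th2}
Assume Condition~\ref{CondPDE} and let $\theta\in\Theta_*$. Suppose that $\lambda$ dominates a positive multiple of Lebesgue measure on some non-empty open subset of $(0,t_1)\times\Om$. Then $\I_\theta$ is injective, so the information operator is a homeomorphism $\HH_\theta\to\cS_\theta$. For every $m$ in \eqref{forecast},
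\begin{equation}\label{infobound}
\|\dot F_\theta[h]\|_\B\lesssim\|\I_\theta[h]\|_{L^2_\lambda},\qquad\forall\ h\in\VV^2 .
\end{equation}
The adjoint $\dot F_\theta^*$ takes its values in $\cS_\theta$, and the series \eqref{effG} converges in $\B$ almost surely and in mean square.
\end{Theor}

To attain the bound exactly, we ask that open regions be sampled from the first observation time onwards.

\begin{Condition}\label{CondDesign}
For some $t_0\in(0,T)$, the measure $\lambda$ is carried by $[t_0,T]\times\Om$. For every $t>t_0$, it dominates a positive multiple of Lebesgue measure on some non-empty open subset of $(t_0,t)\times\Om$.
\end{Condition}

This covers the uniform law on any open set, and any continuous density, provided the support avoids $t=0$. With such delayed observations the initial state can in general be estimated only at logarithmic rates, even if the velocity is measured everywhere \citep{NT}.

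\begin{Theor}\label{Th3}
Assume Conditions~\ref{CondPDE} and~\ref{CondDesign}, with $\lambda$ and $q$ known, and fix $t_1\in(t_0,T)$ and $m$. There are estimators $\hat F_N$ such that, for every $\theta\in\Theta_*$ and $h\in\VV^2$, when the data are drawn at $\theta_N=\theta+h/\sqrt N$,
$$
\sqrt N\big(\hat F_N-F(\theta_N)\big)\overset{d}{\longrightarrow}Z_\theta\qquad\text{in }\B .
$$
In particular, they attain the local asymptotic minimax bound for every bounded continuous sub-convex loss.
\end{Theor}

Under the weaker design assumption of Theorem~\ref{Th2}, one may keep only the observations in a small cylinder and apply Theorem~\ref{Th3} to them. The rate $1/\sqrt N$ is therefore attained in that case too. Our constants are not explicit, and we make no claim about computational cost.

\begin{Example}
Exceptional states exist. Let $S,b,b',f_1,f_2$ vanish. If $u=v(t,x_2)\mathbf e_1$ and $c=c(t,x_2)$, then $v$ and $c$ solve unrelated heat equations, and the data say nothing about $v$.

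The hypothesis $\kappa\neq\nu$ in Theorem~\ref{Th1}(ii) is also needed. Take $\kappa=\nu$ and $u=0$. For any antisymmetric matrix $J$, the velocity $J\nabla c$ together with the zero tracer solves the linearized equations. If $c=0$, any Stokes flow does so. Thus $\I_\theta$ has a kernel whatever the initial tracer.
\end{Example}

\subsection{Ideas of the proofs}

Suppose that typical states admitted a second velocity $u+W$ carrying the same tracer, so that $W\cdot(\nabla c+b')=0$. Add to the tracer a wave of high frequency $\xi$, which decays at rate $\kappa|\xi|^2$. The constraint forces $W$ to respond at the same rate, whereas velocity waves decay at rate $\nu|\xi|^2$. This suggests a contradiction when $\kappa\ne\nu$. When $\kappa=\nu$, the transport equations for the amplitudes give one.

Nothing ensures that $W$ depends regularly on the state, so Section~\ref{sec:alg} carries out this argument algebraically. Waves are counted by the multiplicity of a module of differentials. The outcome is a pair of pointwise identities that control $W$ by finitely many derivatives of the tracer. Section~\ref{sec:stab} removes the loss of derivatives, and Section~\ref{sec:est} constructs the estimator.

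Solving overdetermined or underdetermined systems by differentiation goes back to \citet{Gromov}. It was used for the control of Navier--Stokes flows by \citet{CL}, who verify a rank condition along one specially constructed trajectory. Differential algebra was applied to the observability of ordinary differential equations by \citet{DF}, and the module of differentials is that of \citet{Johnson}. The new step here is the multiplicity count. It replaces the rank computation and treats the linearized and the non-linear problem together. Lemma~\ref{LemIter} is a version of the telescoping method of \citet{Miller} and \citet{AEWZ}. The estimator is a one-step correction with sample splitting \citep{Schick}, with penalized weights in the spirit of \citet{HW}.

\section{The forward map}\label{sec:fwd}

\subsection{Classical properties}

Let $\Lambda=\mathrm{diag}(\nu,\ldots,\nu,\kappa)$. Applying the Leray projector $\mathsf P$ turns \eqref{pde} into
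$$
z'=\mathsf N(z)\equiv\Lambda\Delta z+\mathsf B(z,z)+\mathsf Lz+(\mathsf Pf_1,f_2).
$$
Here $\mathsf L$ is a bounded Fourier multiplier, and $\mathsf B$ is the symmetric bilinear map with $\mathsf B(z,z)=-(\mathsf P\,\nabla\cdot(u\otimes u),\nabla\cdot(uc))$. Pressures on the torus are normalized to have mean zero. For $\rho\ge0$ put
$$
\|z\|_{m,\rho}^2\equiv\sum_{\xi\in2\pi\Z^d\setminus\{0\}}|\xi|^{2m}e^{2\rho|\xi|}|\hat z(\xi)|^2,\qquad\|z\|_m=\|z\|_{m,0}.
$$
Since $d\le3$, we have $\|\mathsf B(z,\tilde z)\|_{m-1,\rho}\lesssim\|z\|_{m,\rho}\|\tilde z\|_{m,\rho}$ for $m\ge2$, uniformly in $\rho$. We shall work with the linear equation
\begin{equation}\label{lin}
V'=\Lambda\Delta V+2\mathsf B(y,V)+\mathsf LV .
\end{equation}
For $y=z_\theta$ this is the linearized equation, and $V_h$ denotes its solution with $V_h(0)=h$. For $y=(z_\theta+z_{\tilde\theta})/2$ it is solved by $z_{\tilde\theta}-z_\theta$.

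We use the following standard facts about semilinear parabolic equations. See \citet[Chapter~3]{Henry} and \citet[Chapter~III]{Temam} for (S1), \citet{FT} and \citet[Chapter~12]{CF} for (S2), and \citet{BT} for (S3).
\begin{itemize}
\item[(S1)] The map $\theta\mapsto z_\theta$ is smooth from $\Theta$ into $C([0,T],\VV^2)$, and into $C^m([t_*,T]\times\Om)$ for all $m$ and $t_*>0$. Its derivative is $h\mapsto V_h$. The map $(t,\theta)\mapsto z_\theta(t)$ is real-analytic from $(0,T)\times\Theta$ into each $\VV^m$. Smooth data give solutions that are smooth up to $t=0$.
\item[(S2)] Given $R$ and $t_*>0$, there are $\rho>0$ and $A$ such that $\|z_\theta(t)\|_{2,\rho}\le A$ for $\theta\in\Theta_R$ and $t\in[t_*,T]$. Moreover, $z_\theta$ extends holomorphically to the complex disc of radius $\rho$ about such a time $t$, with $\|\cdot\|_2$-norm at most $A$.
\item[(S3)] For $t>0$, the map $h\mapsto V_h(t)$ is injective and has dense range in each $\VV^m$. This is backward uniqueness for \eqref{lin} and for its adjoint. The same holds for the scalar equation $\partial_t\chi-\kappa\Delta\chi+u_\theta\cdot\nabla\chi=0$ on functions of mean zero.
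\end{itemize}
By (S2) and the equation, each space-time derivative of $z_\theta$ and of its pressure is bounded on $[t_*,T]\times\Om$, uniformly over $\Theta_R$. By (S1) and Proposition~1.2 of \citet{Konen}, model \eqref{model} is locally asymptotically normal.

\subsection{From local to global smallness}

\begin{Lem}\label{LemIter}
Let $I=[a,a']\subset(0,T]$, let $y=(z_\theta+z_{\tilde\theta})/2$ with $\theta,\tilde\theta\in\Theta_R$, and let $V\in C(I,\VV^2)$ solve \eqref{lin}. Constants below do not depend on $V$, $\theta$ or $\tilde\theta$.
\begin{itemize}
\item[(i)] There are $\rho>0$ and $A$ such that, whenever $a\le t-\ell<t\le a'$,
$$
\|V(t)\|_2\le A\|V(t-\ell)\|_2,\qquad\|V(t)\|_{2,\rho}\le e^{A/\ell}\|V(t-\ell)\|_2 .
$$
A bound of the second kind holds for the supremum over $\Om$ of any fixed space-time derivative of $V$ at time $t$.
\item[(ii)] Let $\omega\subset\Om$ be a ball, $\beta\in(0,1]$ and $A_0>0$. Suppose that, for some $\eta\ge0$ and all such $t,\ell$,
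$$
\|V(t)\|_{L^2(\omega)}\le e^{A_0/\ell}\,\eta^\beta\,\|V(t-\ell)\|_2^{1-\beta}.
$$
Then $\|V(a')\|_2\lesssim\eta$.
\end{itemize}
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{LemIter}]
(i) Take $\rho$ from (S2), and let $r$ grow linearly from $0$ to $\rho$ on $[t-\ell,t]$. For Galerkin approximations, the bilinear estimate gives
$$
\frac12\frac d{ds}\|V\|_{2,r}^2+\min(\nu,\kappa)\|V\|_{3,r}^2\le\Big(\frac\rho\ell+A\Big)\|V\|_{2,r}\|V\|_{3,r}.
$$
Young's and Gronwall's inequalities yield the second bound, and the choice $r=0$ yields the first. Time derivatives are converted into space derivatives by \eqref{lin}.

(ii) Propagation of smallness for analytic functions \citep{Vessella}, followed by interpolation, gives $\mu\in(0,1)$ with
$$
\|v\|_2\lesssim\|v\|_{L^2(\omega)}^\mu\|v\|_{2,\rho}^{1-\mu}.
$$
With $s=\mu\beta$, we obtain $\|V(t)\|_2\le e^{A/\ell}\eta^s\|V(t-\ell)\|_2^{1-s}$. Start at $t=a'$ and iterate with steps $\ell_j=|I|/(2j^2)$, whose sum is less than $|I|$. After $n$ steps,
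$$
\|V(a')\|_2\le\exp\Big(A\sum_{j\ge1}\frac{(1-s)^{j-1}}{\ell_j}\Big)\,\eta^{1-(1-s)^n}\Big(\sup_I\|V\|_2\Big)^{(1-s)^n}.
$$
The series converges, and we let $n\to\infty$.
\end{proof}

\section{Eliminating the velocity}\label{sec:alg}

\subsection{Observable states}

Given a solution $(u,c)$, write $\gamma\equiv\nabla c+b'$. For $\sigma\in\{0,1\}$, a vector field $W$ and a scalar $P$, define
$$
\mathsf R_\sigma(W,P)\equiv
\begin{pmatrix}
\partial_tW-\nu\Delta W+((u+\sigma W)\cdot\nabla)W+(W\cdot\nabla)u-SW+\nabla P\\
\nabla\cdot W\\
\gamma\cdot W
\end{pmatrix}.
$$
Let $(W,\chi)$ solve the linearized equations ($\sigma=0$), or let $(u+W,c+\chi)$ be a second solution ($\sigma=1$). If $P$ is the corresponding perturbation of the pressure, then
\begin{equation}\label{resid}
\mathsf R_\sigma(W,P)=\Big(\chi b,\ 0,\ -\big(\partial_t-\kappa\Delta+(u+\sigma W)\cdot\nabla\big)\chi\Big).
\end{equation}
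Below, $\partial^\alpha$ denotes a derivative in $(t,x)$.

\begin{Def}\label{DefObs}
A state $\theta\in\Theta$ is \emph{observable} if there are a smooth function $\Phi$ on $(0,T)\times\Om$, non-zero on a dense set, and an integer $r\ge1$ with the following property. Along $z_\theta$, for $i\le d$ and all smooth $W,P$,
\begin{align}
\Phi\,W_i&=\sum_\alpha a_{i\alpha}\cdot\partial^\alpha\mathsf R_0(W,P),\label{id0}\\
\Phi\,W_i^r&=\sum_\alpha\tilde a_{i\alpha}\cdot\partial^\alpha\mathsf R_1(W,P).\label{id1}
\end{align}
The sums are finite, the $a_{i\alpha}$ are fixed smooth functions, and the $\tilde a_{i\alpha}$ are fixed polynomials in $W$, $P$ and their derivatives, with smooth coefficients.
\end{Def}

\subsection{A differential field of functions of the state}

To prove parts (i) and (ii) of Theorem~\ref{Th1} together, we fix a set $\ZZ\subset\VV^\infty$ and a class of \emph{admissible} directions in one of two ways.
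\begin{itemize}
\item[(A)] $\ZZ=\VV^\infty$, and every analytic state is admissible.
\item[(B)] Here $b=0$ and $\kappa\ne\nu$, and a strong flow $u(t)$ is fixed. The set $\ZZ$ consists of all $(u(t),c)\in\VV^\infty$ with $0<t<T$ and $c$ arbitrary. The admissible directions are the analytic states with zero velocity.
\end{itemize}
In both cases $\ZZ$ is stable under admissible translations, and a solution starting in $\ZZ$ stays there for a short time.

A continuous polynomial is a finite sum of continuous multilinear maps evaluated on the diagonal. Consider the continuous polynomials $\Phi:\VV^\infty\to C^\infty(\Om)$ that send analytic states to analytic functions, and let $\cA$ be the ring of their restrictions to $\ZZ$. It carries the derivations
$$
(\partial_i\Phi)(z)=\partial_{x_i}(\Phi(z)),\qquad(\partial_t\Phi)(z)=\Phi'(z)[\mathsf N(z)],\qquad(\delta_h\Phi)(z)=\Phi'(z)[h],
$$
for admissible $h$. They are well defined on restrictions by the two properties of $\ZZ$ just noted. The derivations $\partial_t,\partial_1,\ldots,\partial_d$ commute, and the word ``differential'' refers to these. The components of $z=(u,c)$ and the pressure are elements of $\cA$, and \eqref{pde} holds in $\cA$. For a solution with values in $\ZZ$, the map that sends $\Phi$ to the function $(t,x)\mapsto\Phi(z(t))(x)$ is a homomorphism of differential rings.

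The ring $\cA$ is an integral domain. Indeed, two non-zero elements are non-zero at two analytic states of $\ZZ$, by density. These states lie on an analytic curve of analytic states in $\ZZ$. In case (A) take a line; in case (B) interpolate $t$ and $c$ linearly and use (S1) and (S2). Both elements are then non-zero at a common state of the curve, and a product of non-zero analytic functions on $\Om$ is non-zero.

Let $K$ be the fraction field of $\cA$. Let $k\subset K$ be the differential subfield generated by the maps that do not depend on $z$. It contains the components of $f_1,f_2$, and each $\delta_h$ vanishes on it.

\begin{Prop}\label{PropKey}
Let $L$ be a differential field extension of $K$, and let $\sigma\in\{0,1\}$. If $W\in L^d$ and $P\in L$ satisfy $\mathsf R_\sigma(W,P)=0$, then $W=0$.
\end{Prop}

\subsection{Counting waves}

Fix $L,\sigma,W,P$ as in Proposition~\ref{PropKey}, and suppose that $W\ne0$.

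Let $D=L[\partial_t,\partial_1,\ldots,\partial_d]$ be the ring of linear differential operators over $L$. Give $\partial_t$ weight two and each $\partial_i$ weight one, and let $D_n$ consist of the operators of weight at most $n$. The associated graded ring is the commutative polynomial ring $L[\tau,\zeta_1,\ldots,\zeta_d]$. Write $\zeta^2=\sum_i\zeta_i^2$, and let $\mathfrak p$ be the prime ideal generated by $\tau-\kappa\zeta^2$. Its residue field is $\F=L(\zeta)$.

If a left $D$-module $M$ has generators $m_1,\ldots,m_l$ with integer weights $n_1,\ldots,n_l$, put $M_n=\sum_jD_{n-n_j}m_j$ and $\gr M=\oplus_nM_n/M_{n-1}$. We use the following standard result \citep[Appendix~D.3]{HTT}.
\begin{quote}
\emph{Suppose that a non-zero polynomial annihilates $\gr M$. Then the length $\mult(M)$ of the localization $(\gr M)_{\mathfrak p}$ is finite and does not depend on the generators or their weights. Every submodule $M'$ satisfies $\mult(M')\le\mult(M)$.}
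\end{quote}
Note that $\mult(M)\ge\dim_\F(\gr M\otimes\F)$, with equality if $\mathfrak p$ annihilates the localization.

For $a\in L$, let $da$ be the $L$-linear form $\delta\mapsto\delta a$ on the space of all derivations of $L$ that vanish on $k$. Each $\partial\in\{\partial_t,\partial_i\}$ acts on such forms by $(\partial m)(\delta)=\partial(m(\delta))-m([\partial,\delta])$. This gives
$$
\partial(a_1\,da_2)=(\partial a_1)\,da_2+a_1\,d(\partial a_2),
$$
so the $L$-span of the forms $da$ is a $D$-module. From now on:
\begin{itemize}
\item $M$ is the submodule generated by the $du_i$ and $dW_i$, of weight one, and by $dc$, of weight zero;
\item $M'\subset M$ is generated by the $du_i$ and $dc$, all of weight zero.
\end{itemize}
Put $n_*=1$ if $\kappa\neq\nu$, and $n_*=d$ if $\kappa=\nu$. This is the number of independent waves of the system that decay at the rate of the tracer.

\begin{Lem}\label{LemLower}
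We have $\dim_\F(\gr M'\otimes\F)\ge n_*$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{LemLower}]
The module $\gr M'$ is the quotient of $L[\tau,\zeta]^{d+1}$ by the principal parts of the relations $\sum_{j,\alpha}a_{j\alpha}\,\partial^\alpha dz_j=0$. Fix such a relation, of weight $n$ and with principal part $a(\tau,\zeta)$. We claim that
\begin{equation}\label{wkb}
a(\kappa|\xi|^2,\xi)\cdot v=0,\qquad\xi\in\Z^d\setminus\{0\},
\end{equation}
for $v=\mathbf e_{d+1}$ and, if $\kappa=\nu$, also for $v=\xi_d\mathbf e_j-\xi_j\mathbf e_d$ with $j<d$.

In characteristic zero, $\delta_h$ extends to a derivation of $L$. Evaluating the relation at this extension gives
\begin{equation}\label{rel}
\sum_{j,\alpha}a_{j\alpha}\,\delta_h(\partial^\alpha z_j)=0\qquad\text{for every admissible }h .
\end{equation}
The elements $\delta_h(\partial^\alpha z_j)$ belong to $\cA$. Applying an arbitrary $K$-linear form $L\to K$ and clearing denominators, we see that it suffices to deduce \eqref{wkb} from \eqref{rel} when all $a_{j\alpha}$ lie in $\cA$.

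Evaluate \eqref{rel} at a fixed state of $\ZZ$. The map $\mathsf B$ involves only one derivative, so induction on $i\ge1$ gives, at this state and for all $m\ge0$,
$$
\|\delta_h(\partial_t^iz)-(\Lambda\Delta)^ih\|_m\lesssim\|h\|_{m+2i-1}.
$$
Take $h=v\,e^{2\pi\mathrm il\xi\cdot x}$ with $l$ a positive integer. Its real and imaginary parts are admissible, and $\Lambda v=\kappa v$. Thus \eqref{rel} reads
$$
(2\pi\mathrm il)^n\big(a(\kappa|\xi|^2,\xi)\cdot v\big)e^{2\pi\mathrm il\xi\cdot x}=O(l^{n-1})\qquad\text{in }L^2(\Om).
$$
Letting $l\to\infty$ proves \eqref{wkb}.

The identities \eqref{wkb} are polynomial in $\xi$, so they hold with $\zeta$ in place of $\xi$. The $n_*$ vectors $v$ are then independent over $\F$, and they define linear forms on $\gr M'\otimes\F$.
\end{proof}

\begin{Lem}\label{LemUpper}
A non-zero polynomial annihilates $\gr M$, and $\mult(M)\le n_*-1$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{LemUpper}]
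\emph{Step 1: relations in $M$.} Let $\mathsf Q=\Delta(\partial_t-\nu\Delta)$, with symbol $\mathsf q=\zeta^2(\tau-\nu\zeta^2)$. Applying $d$ to the momentum equation gives
$$
(\partial_t-\nu\Delta)du+G+\nabla dp=0,\qquad\nabla\cdot du=0,\qquad G\equiv(u\cdot\nabla)du\pmod{M_1}.
$$
Hence $\mathsf Q\,du=-\Delta G+\nabla(\nabla\cdot G)$. We have $\nabla\cdot G\in M_2$, because its only possible term of weight three is $(u\cdot\nabla)(\nabla\cdot du)=0$. The same calculation applies to the equation for $W$, and we obtain
\begin{equation}\label{Qrel}
\mathsf Q\,du\equiv-(u\cdot\nabla)\Delta du,\qquad
\mathsf Q\,dW\equiv-((u+\sigma W)\cdot\nabla)\Delta dW-(W\cdot\nabla)\Delta du\pmod{M_3}.
\end{equation}
Let $\bar u,\bar W,\bar c$ be the classes of the generators in $\gr M$, and let $w\equiv W\cdot\zeta\neq0$. The right-hand sides in \eqref{Qrel} lie in $M_4$, so $\mathsf q\bar u=\mathsf q\bar W=0$. The divergence conditions and the relation $d(\gamma\cdot W)=0$ give
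\begin{equation}\label{grrel}
\zeta\cdot\bar u=\zeta\cdot\bar W=0,\qquad w\,\bar c+\gamma\cdot\bar W=0 .
\end{equation}
Therefore $w\mathsf q$ annihilates $\gr M$. If $\kappa\ne\nu$, then $w\mathsf q\notin\mathfrak p$, so $\mult(M)=0$ as required. For the rest of the proof $\kappa=\nu$, and we are in case (A).

\smallskip
\emph{Step 2: transport equations.} The tracer equation now gives
\begin{equation}\label{Qc}
\mathsf Q\,dc\equiv-(u\cdot\nabla)\Delta dc-\gamma\cdot\Delta du\pmod{M_2}.
\end{equation}
Thus $\mathsf q$ itself annihilates $\gr M$. As $\zeta^2\notin\mathfrak p$, it follows that $\mult(M)=\dim_\F E$, where $E\equiv\gr M\otimes\F$.

It also follows that $\mathsf Q$ maps $M_n$ into $M_{n+3}$. It induces an additive map $\bar{\mathsf Q}$ of degree three on $\gr M$. By the Leibniz rule,
$$
\bar{\mathsf Q}(a\bar m)=a\,\bar{\mathsf Q}\bar m+\sum_{i=1}^d\frac{\partial\mathsf q}{\partial\zeta_i}(\partial_ia)\,\bar m,\qquad a\in L[\tau,\zeta],
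$$
where $\partial_i$ acts on the coefficients of $a$. The term containing $\partial_ta$ has lower weight and does not appear. The map $\bar{\mathsf Q}$ commutes with multiplication by $\tau-\nu\zeta^2$, so it passes to the quotient by $\mathfrak p$, and it extends to $E$ by the quotient rule. Modulo $\mathfrak p$ we have $\partial\mathsf q/\partial\zeta_i=-2\nu\zeta^2\zeta_i$.

Equip $\F$ with the derivation $a'\equiv2\nu\,\zeta\cdot\nabla a$, for which the $\zeta_i$ are constants, and set $\DD\equiv-\bar{\mathsf Q}/\zeta^2-u\cdot\zeta$. Then $\DD(a\bar m)=a\DD\bar m+a'\bar m$ on $E$. Use \eqref{grrel} to eliminate $\bar u_d$ and $\bar W_d$, and put $\beta_j=\gamma_j-\zeta_j\gamma_d/\zeta_d$. With $j$ ranging over $1,\ldots,d-1$, equations \eqref{Qrel} and \eqref{Qc} become
\begin{equation}\label{conn}
\DD\bar u_j=0,\qquad\DD\bar W_j=w(\sigma\bar W_j+\bar u_j),\qquad\DD\bar c=\sum_j\beta_j\bar u_j .
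\end{equation}

\smallskip
\emph{Step 3: the constraint has rank at least $d$.} Let $\tilde E$ be the $(2d-1)$-dimensional $\F$-space with formal basis $\bar u_j,\bar W_j,\bar c$. Define $\DD$ on it by \eqref{conn} and the Leibniz rule. The surjection $\tilde E\to E$ commutes with $\DD$. By \eqref{grrel}, its kernel contains
$$
\mathfrak r\equiv w\,\bar c+\sum_j\beta_j\bar W_j
$$
and hence all $\DD^i\mathfrak r$. It suffices to show that these vectors span a space of dimension at least $d$.

Suppose not. Then $\mathfrak r$ satisfies a non-trivial linear differential equation over $\F$ of order at most $d-1$. Adjoin to $\F$ indeterminates $\Gamma_j$ and $y$, with
$$
\Gamma_j'=\beta_j,\qquad y'=w(1-\sigma y).
$$
Call the resulting field $\F_1$, and its field of constants $\F_0$. The table defines $\F$-linear maps $\phi:\tilde E\to\F_1$, where $\mathbf e_j$ is the $j$th unit vector of length $d-1$:
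$$
\begin{array}{ccc|c}
\phi(\bar u)&\phi(\bar W)&\phi(\bar c)&(1-\sigma y)\,\phi(\mathfrak r)\\ \hline
0&(1-\sigma y)^{-1}\mathbf e_j&0&\Gamma_j'\\
0&0&1&y'\\
\mathbf e_j&y(1-\sigma y)^{-1}\mathbf e_j&\Gamma_j&(y\Gamma_j)'
\end{array}
$$
By \eqref{conn}, each of them satisfies $\phi(\DD\bar m)=\phi(\bar m)'$. All the elements $\phi(\mathfrak r)$ therefore solve the same linear equation of order at most $d-1$. So the last column spans a space of dimension at most $d-1$ over $\F_0$.

The $d-1$ elements $\Gamma_j'=\beta_j$ are already independent over $\F_0$. Indeed, at $\zeta=(0,\ldots,0,1)$ their Wronskian is a non-zero multiple of $\det(\partial_d^{i-1}\gamma_j)_{i,j<d}$. This is a non-zero element of $\cA$, because the derivatives of $c$ at a point can be prescribed freely.

Hence $y'$ and all $(y\Gamma_j)'$ are $\F_0$-linear combinations of the $\Gamma_j'$. In other words, multiplication by $y$ preserves the finite-dimensional $\F_0$-span of $1,\Gamma_1,\ldots,\Gamma_{d-1}$. Thus $y$ is algebraic over $\F_0$, and differentiating its minimal polynomial gives $y'=0$. This contradicts $w\ne0$.
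\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropKey}]
If $W\neq0$, the two lemmas give $n_*\le\mult(M')\le\mult(M)\le n_*-1$.
\end{proof}

\subsection{Genericity}

\begin{proof}[Proof of Theorem~\ref{Th1}(i)--(iii)]
Now regard $W_1,\ldots,W_d,P$ and all their derivatives as indeterminates over $K$. In the resulting polynomial ring, let $\mathfrak I_\sigma$ be the ideal generated by the components of all $\partial^\alpha\mathsf R_\sigma(W,P)$.

Suppose that $\mathfrak I_\sigma$ contains no power of some $W_i$. In a differential ring containing $\mathbb Q$, the radical of a differential ideal is an intersection of prime differential ideals \citep[Chapters~I--II]{Kaplansky}. So some prime differential ideal contains $\mathfrak I_\sigma$ but not $W_i$. The fraction field of the quotient contradicts Proposition~\ref{PropKey}.

Thus $W_i^r\in\mathfrak I_\sigma$ for some $r$ and all $i,\sigma$. The ideal $\mathfrak I_0$ is generated by linear forms and is therefore prime. Hence it contains $W_i$, which must be a $K$-linear combination of these forms. Let $\Phi\in\cA\setminus\{0\}$ be a common denominator of the finitely many coefficients involved. We obtain \eqref{id0} and \eqref{id1} with coefficients in $\cA$.

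Evaluate these identities along a solution with $z_\theta(t)\in\ZZ$ for $0<t<T$. The function $\Phi(z_\theta(t))(x)$ is analytic in $t$ by (S1), and analytic in $x$ by (S2). If it is non-zero at one point, it is therefore non-zero on a dense set, and $\theta\in\Theta_*$.

\smallskip
(i) Take case (A). Then $\Theta\setminus\Theta_*$ lies in the relatively closed set
$$
\mathcal E\equiv\{\theta\in\Theta:\Phi(z_\theta(t))=0\text{ for all }0<t<T\}.
$$
As $\Phi$ is a non-zero polynomial, the smooth $\theta$ with $\Phi(\theta)\ne0$ are dense in $\VV^2$. None of them is in $\mathcal E$, by continuity at $t=0$. So $\mathcal E$ has empty interior.

In each ball of $\Theta$, the set $\mathcal E$ lies in the zero set of a non-zero analytic function $\varphi(\theta)=\Phi(z_\theta(t))(x)$. Consider a Gaussian measure with full support, so that its Cameron--Martin space is dense. At each point of the ball, some derivative $\partial_h^n\varphi$ in a Cameron--Martin direction $h$ is non-zero. In a smaller ball about that point, $\varphi$ has at most $n$ zeros on each line parallel to $h$. The conditional laws on these lines have densities, so the zero set is locally null. By separability, $\mathcal E$ is null.

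\smallskip
(ii) Take case (B) for the flow issued from $u_0$. There are $t\in(0,T)$ and $x$ such that the polynomial $c\mapsto\Phi(u(t),c)(x)$ is non-zero. It is continuous for some Sobolev norm. The map $c_0\mapsto c_{(u_0,c_0)}(t)$ is affine and continuous, and has dense range by (S3). The composition is a non-zero continuous polynomial in $c_0$, and $(u_0,c_0)\in\Theta_*$ wherever it does not vanish.

\smallskip
(iii) Let $W=\tilde u-u_\theta$. By \eqref{resid} with $\chi=0$ and by \eqref{id1}, we have $\Phi W_i^r=0$ on $\OO$. So $W$ vanishes on a dense subset of $\OO$, hence on all of $\OO$.
\end{proof}

\section{Stability and Fisher information}\label{sec:stab}

Fix $\theta\in\Theta_*$ and $\Phi$ as in Definition~\ref{DefObs}. Constants may depend on $\theta$, and we always enlarge $R$ so that $\theta\in\Theta_R$. A \emph{good cylinder} is a set $Q=[a,a']\times\omega\subset(0,T)\times\Om$, with $a<a'$ and $\omega$ a closed ball, on which $\Phi$ has no zero. Every non-empty open subset of $(0,T)\times\Om$ contains one.

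\subsection{The linearized problem}

\begin{Prop}\label{PropLin}
Let $Q=[a,a']\times\omega$ be a good cylinder. Every solution $V=(W,\chi)\in C([a,a'],\VV^2)$ of \eqref{lin} with $y=z_\theta$ satisfies $\|V(a')\|_2\lesssim\|\chi\|_{L^2(Q)}$.
\end{Prop}

\begin{proof}[Proof of Proposition~\ref{PropLin}]
Let $a\le t-\ell<t\le a'$ and $Q_\ell=[t-\ell/2,t]\times\omega$. By \eqref{resid} and \eqref{id0}, there is an integer $n$ with $\|V(t)\|_{L^2(\omega)}\lesssim\|\chi\|_{C^n(Q_\ell)}$. Rescale the time interval to unit length, and apply Sobolev embedding and interpolation. For some $A$ and $n'$ this gives
$$
\|\chi\|_{C^n(Q_\ell)}\lesssim\ell^{-A}\,\|\chi\|_{L^2(Q_\ell)}^{1/2}\|\chi\|_{C^{n'}(Q_\ell)}^{1/2}.
$$
By Lemma~\ref{LemIter}(i), the last norm is at most $e^{A'/\ell}\|V(t-\ell)\|_2$. So Lemma~\ref{LemIter}(ii) applies with $\beta=1/2$ and $\eta=\|\chi\|_{L^2(Q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
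Here $\I_\theta[h]$ is the tracer component of $V_h$, and $\dot F_\theta[h]$ is the restriction of $V_h$ to $[t_1,T]\times\Om$. Choose a good cylinder in the given open set, so that $a'<t_1$. Proposition~\ref{PropLin} and Lemma~\ref{LemIter}(i) give \eqref{infobound}. Injectivity then follows from (S3).

Inequality \eqref{infobound} says that $\dot F_\theta$ extends to a bounded operator $\HH_\theta\to\B$, so $\dot F_\theta^*$ maps into $\cS_\theta$. This holds for every $m$, and the embedding $H^{m'}\subset H^m$ on $(t_1,T)\times\Om$ is Hilbert--Schmidt for large $m'$. Hence $\dot F_\theta:\HH_\theta\to\B$ is Hilbert--Schmidt, and \eqref{effG} converges.
\end{proof}

\subsection{The non-linear problem}

\begin{proof}[Proof of Theorem~\ref{Th1}(iv)]
Let $V=(W,\chi)=z_{\tilde\theta}-z_\theta$ and $\eta=\|\chi\|_{L^2(\OO)}$. All estimates below are uniform over $\tilde\theta\in\Theta_R$; note that $\eta\lesssim1$. Choose good cylinders $Q=[a,a']\times\omega$ and $Q'=[a',a'']\times\omega$ in $\OO$.

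Every derivative of $W$, $\chi$ and the pressure difference $P$ is bounded on $Q$. By interpolation, $\|v\|_{C^n(Q)}\lesssim\|v\|_{L^2(Q)}^{3/4}$ for $v\in\{W,\chi\}$ and each fixed $n$. Now use \eqref{resid} with $\sigma=1$, first in \eqref{id1} and then in \eqref{id0}. Since $\mathsf R_0(W,P)=\mathsf R_1(W,P)-((W\cdot\nabla)W,0,0)$, we find
$$
\|W\|_{L^\infty(Q)}^r\lesssim\eta^{3/4},\qquad\|W\|_{L^\infty(Q)}\lesssim\eta^{3/4}+\|W\|_{L^\infty(Q)}^{3/2}.
$$
For small $\eta$, the first inequality allows us to absorb the last term of the second. Hence $\|V\|_{L^\infty(Q)}\lesssim\eta^{3/4}$, which is trivial if $\eta$ is not small. Lemma~\ref{LemIter}(ii) with $\beta=1$, followed by part (i), gives
$$
\sup_{a'\le t\le T}\|V(t)\|_2\lesssim\eta^{3/4}.
$$

Let $V^0=(W^0,\chi^0)$ solve the linearized equation with $V^0(a')=V(a')$. The difference $V-V^0$ solves the same equation with zero initial value and source $\mathsf B(V,V)$. The energy estimate bounds its $\|\cdot\|_2$-norm by a multiple of $\sup_{t\ge a'}\|\mathsf B(V,V)\|_1\lesssim\eta^{3/2}$. Proposition~\ref{PropLin} on $Q'$ yields
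$$
\|V(a'')\|_2\lesssim\|\chi^0\|_{L^2(Q')}+\eta^{3/2}\lesssim\eta .
$$
Since $a''<t_1$, Lemma~\ref{LemIter}(i) gives the stated estimate. If $\eta=0$, then $V$ vanishes on $[t_1,T]$, and $\tilde\theta=\theta$ by analyticity in time. Every $\tilde\theta\in\Theta$ lies in some $\Theta_R$, which proves the last assertion.
\end{proof}

To make full use of the earliest observations, we also need control at the first observation time itself.

\begin{Prop}\label{PropStart}
Under Condition~\ref{CondDesign}, for $\theta\in\Theta_*$ and every $R$,
$$
\|z_{\tilde\theta}(t_0)-z_\theta(t_0)\|_2\lesssim\|c_{\tilde\theta}-c_\theta\|_{L^2_\lambda}^{9/10},\qquad\forall\ \tilde\theta\in\Theta_R .
$$
\end{Prop}

\begin{proof}[Proof of Proposition~\ref{PropStart}]
By (S2), $V=z_{\tilde\theta}-z_\theta$ is holomorphic and uniformly bounded on a disc about $t_0$ of fixed radius $\rho<T-t_0$. Remove the slit $[t,t_0+\rho)$ from this disc. The harmonic measure of the slit seen from $t_0$ tends to one as $t\downarrow t_0$, so we can fix $t>t_0$ for which it exceeds $9/10$. On the slit, Theorem~\ref{Th1}(iv) and Condition~\ref{CondDesign} give $\|V\|_2\lesssim\|c_{\tilde\theta}-c_\theta\|_{L^2_\lambda}$. The result follows from the two-constants theorem for the subharmonic function $\log\|V\|_2$.
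\end{proof}

\section{An efficient estimator}\label{sec:est}

We work under the assumptions of Theorem~\ref{Th3}. The first $n=\lfloor N/\log N\rfloor$ observations are used to estimate $\vartheta\equiv z_\theta(t_0)$. The others are used for one damped scoring step.

\subsection{A preliminary estimator}

\begin{Lem}\label{LemPilot}
There is an estimator $\tilde\theta$, depending on the first $n$ observations and taking countably many values in $\Theta$, with the following property. For every $\theta\in\Theta_*$, the state $\hat\vartheta\equiv z_{\tilde\theta}(t_0)$ satisfies $\|\hat\vartheta-\vartheta\|_2\le N^{-1/3}$ with probability tending to one.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{LemPilot}]
Let $\varphi(a)=\E\arctan(a+\ve_1)$. This function is smooth with $\varphi'>0$, and $\E[\arctan Y_i\mid X_i]=\varphi(c_\theta(X_i))$. Let $(e_j)$ be an $L^2_\lambda$-orthonormal basis of the polynomials of degree at most $N^{1/40}$ on $[t_0,T]\times[0,1)^d$. It has $O(N^{1/10})$ elements. Put
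$$
\hat\varphi\equiv\sum_je_j\,\frac1n\sum_{i\le n}e_j(X_i)\arctan Y_i .
$$
The integrated variance is $O(N^{1/10}/n)$. The bias is smaller than any power of $1/N$, because $\varphi(c_\theta)$ is smooth on $[t_0,T]\times\Om$. Thus $\|\hat\varphi-\varphi(c_\theta)\|_{L^2_\lambda}=o_P(N^{-2/5})$.

For each integer $R$, enumerate a countable dense subset of $\Theta_R$. Take the smallest $R$ for which this list contains a point $\tilde\theta$ with $\|\hat\varphi-\varphi(c_{\tilde\theta})\|_{L^2_\lambda}\le N^{-2/5}$, and take the first such point. If there is none, use a fixed point of $\Theta$.

Let $\theta\in\Theta_{R_0}$ with $R_0$ an integer. With probability tending to one, the search succeeds with $R\le R_0$. Since $\varphi'$ is bounded below on compact sets, we then have $\|c_{\tilde\theta}-c_\theta\|_{L^2_\lambda}\lesssim N^{-2/5}$. Proposition~\ref{PropStart} bounds the error by $O(N^{-9/25})=o(N^{-1/3})$.
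\end{proof}

\subsection{The scoring step}

For a state $v\in\VV^2$ prescribed at time $t_0$ whose solution is strong up to time $T$, let $\mathsf G(v)\in C([t_0,T]\times\Om)$ be the resulting tracer and $\mathsf F(v)\in\B$ the resulting forecast. Both maps are smooth by (S1). As $m$ is arbitrary, $v\mapsto\dot{\mathsf F}_v$ is also smooth for the Hilbert--Schmidt norm. We identify a Hilbert--Schmidt operator $\Psi:L^2_\lambda\to\B$ isometrically with its kernel $\psi\in L^2(\lambda,\B)$, so that $\Psi g=\int\psi g\,d\lambda$. Let $\hat\Psi$, with kernel $\hat\psi$, be the unique minimizer of
\begin{equation}\label{pen}
\Psi\mapsto\|\Psi\|_{\rm HS}^2+\sqrt N\,\big\|\Psi\dot{\mathsf G}_{\hat\vartheta}-\dot{\mathsf F}_{\hat\vartheta}\big\|_{\rm HS}^2 .
\end{equation}

Let $s=-q'/(\II_\ve q)$ be the normalized score of the noise. Choose smooth functions $s_N\to s$ in $L^2(q)$ such that, for large $N$,
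$$
\E s_N(\ve_1)=0,\qquad\E s_N'(\ve_1)=1,\qquad\|s_N\|_{C^2}\le\log N .
$$
To obtain them, approximate $s$ sufficiently slowly by test functions $\phi$ and apply an affine correction. The correction tends to the identity, because $\E\phi(\ve_1)\to0$ and $\E\phi'(\ve_1)=\II_\ve\,\E[\phi(\ve_1)s(\ve_1)]\to1$. The estimator is
$$
\hat F_N\equiv\mathsf F(\hat\vartheta)+\frac1{N-n}\sum_{i>n}\hat\psi(X_i)\,s_N\big(Y_i-\mathsf G(\hat\vartheta)(X_i)\big).
$$

\begin{proof}[Proof of Theorem~\ref{Th3}]
By Theorem~\ref{Th2} and its proof, there is a Hilbert--Schmidt operator $\Psi_0:L^2_\lambda\to\B$ that satisfies $\Psi_0\I_\theta=\dot F_\theta$ and vanishes on the orthogonal complement of the range of $\I_\theta$. Let $\psi_0$ be its kernel. The covariance of $Z_\theta$ is $\II_\ve^{-1}\Psi_0\Psi_0^*$, which is also that of $\psi_0(X_1)s(\ve_1)$. By the chain rule and (S3), the equation $\Psi\I_\theta=\dot F_\theta$ is equivalent to
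\begin{equation}\label{infoeq}
\Psi\dot{\mathsf G}_\vartheta=\dot{\mathsf F}_\vartheta .
\end{equation}
So $\Psi_0$ is the unique solution of \eqref{infoeq} with least Hilbert--Schmidt norm.

First let the data be drawn at $\theta$. Condition on the first $n$ observations. By Lemma~\ref{LemPilot}, we may treat $\hat\vartheta$ as an arbitrary deterministic sequence with $\|\hat\vartheta-\vartheta\|_2\le N^{-1/3}$. The value of \eqref{pen} at $\Psi_0$ is $\|\Psi_0\|_{\rm HS}^2+O(N^{-1/6})$. Therefore
$$
\limsup_N\|\hat\Psi\|_{\rm HS}\le\|\Psi_0\|_{\rm HS},\qquad\|\hat\Psi\dot{\mathsf G}_{\hat\vartheta}-\dot{\mathsf F}_{\hat\vartheta}\|_{\rm HS}=O(N^{-1/4}).
$$
Every weak limit point of $\hat\Psi$ solves \eqref{infoeq} and has norm at most $\|\Psi_0\|_{\rm HS}$, so it equals $\Psi_0$. Together with the bound on the norms, this gives $\hat\psi\to\psi_0$ in $L^2(\lambda,\B)$.

Put $a=\mathsf G(\vartheta)-\mathsf G(\hat\vartheta)$. In supremum norm, $a=O(N^{-1/3})$ and $a=\dot{\mathsf G}_{\hat\vartheta}[\vartheta-\hat\vartheta]+O(N^{-2/3})$. By Taylor's formula, $\E s_N(a(x)+\ve_1)=a(x)+O(N^{-2/3}\log N)$ uniformly in $x$. Each summand in $\hat F_N$ therefore has mean
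\begin{align*}
\hat\Psi\dot{\mathsf G}_{\hat\vartheta}[\vartheta-\hat\vartheta]+O(N^{-2/3}\log N)
&=\dot{\mathsf F}_{\hat\vartheta}[\vartheta-\hat\vartheta]+O(N^{-7/12})\\
&=F(\theta)-\mathsf F(\hat\vartheta)+o(N^{-1/2}).
\end{align*}
Also, $\hat\psi(X_i)s_N(a(X_i)+\ve_i)-\psi_0(X_i)s(\ve_i)$ tends to zero in mean square. This follows from $\hat\psi\to\psi_0$, $s_N\to s$ and $\|s_N'\|_\infty\|a\|_\infty\to0$. The summands are independent, so
$$
\sqrt N\big(\hat F_N-F(\theta)\big)=\frac1{\sqrt N}\sum_{i=1}^N\psi_0(X_i)s(\ve_i)+o_P(1),
$$
where we used $n=o(N)$ to restore the first $n$ terms. The central limit theorem in $\B$ gives the result for $h=0$.

The score in direction $h$ is $\II_\ve\,s(\ve_1)\I_\theta[h](X_1)$. Its covariance with $\psi_0(X_1)s(\ve_1)$ is $\Psi_0\I_\theta[h]=\dot F_\theta[h]$. By local asymptotic normality and Le Cam's third lemma, $\sqrt N(\hat F_N-F(\theta))$ converges in law to $Z_\theta+\dot F_\theta[h]$ under $\theta_N$. Since $\sqrt N(F(\theta_N)-F(\theta))\to\dot F_\theta[h]$, the theorem follows.
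\end{proof}

\end{document}
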